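\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\Gs}{\mathcal{G}^s}
\newcommand{\gm}{\gamma_{\max}}
\newcommand{\sA}{\mathbb{A}}
\newcommand{\sB}{\mathbb{B}}
\newcommand{\sF}{\mathbb{F}}
\newcommand{\sW}{\mathbb{W}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\Anc}{\mathit{Anc}}
\newcommand{\Desc}{\mathit{Desc}}
\newcommand{\Par}{\mathit{Par}}

\title{A short proof of a corrected front-door theorem for micro total
effects in summary causal graphs with latent confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

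\begin{document}
\maketitle

\begin{abstract}
A summary causal graph records which time series influence one another without
recording the lags. The main theorem of \citet{Assaad_2025} asserts that a
front-door criterion, read on such a graph, makes the total effect between two
timepoints identifiable, and it gives a formula for that effect. This paper
shows that the theorem is false as stated: the formula is incorrect, and in one
of the three cases of the criterion the effect need not be identifiable. It
then proves identifiability, with corrected formulas, for exactly those graphs
satisfying the criterion for which it is true. The two sound cases follow
together from one lemma on the summary graph and one use of independence. No
path has to be blocked in the full-time graph, and neither the back-door
theorem nor the do-calculus is needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

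A physician who changes a dose today may want to know what the change will do
to a measurement taken tomorrow. If $X$ and $Y$ are the two time series, the
quantity of interest is the micro total effect
$\Pr(y_t\mid do(x_{t-\gamma}))$, here with lag $\gamma=1$. When no experiment
can be run, the first question is whether the observational distribution
determines this quantity.

In a fully specified causal graph, the front-door criterion of
\citet{Pearl_1995} can give a positive answer even though cause and effect
share a latent confounder. Versions with covariates appear in
\citet{Fulcher_2020} and \citet{Xu_2024}. \citet{Wu_2026} weakened Pearl's
conditions, and \citet{Freni_2026} characterized the graphs in which his
formula is valid.

For dynamic systems, often only a summary causal graph (SCG) is known. It has
one vertex per time series and may contain cycles. \citet{Eichler_2010} gave a
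front-door criterion for time series without instantaneous relations.
\citet{Assaad_2024} studied adjustment in SCGs without latent confounding,
while \citet{Anand_2023} and \citet{Ferreira_2025} studied effects between
whole clusters of variables. The closest work is that of \citet{Assaad_2025},
whose SCG-front-door criterion allows instantaneous relations, cycles and
latent confounding together. The argument for its main theorem, the only one
known to me, uses five lemmas and two auxiliary properties on paths in the
full-time graph, treats three cases separately, and applies the back-door
theorem twice.

The aim of this paper is a simpler proof. The theorem cannot be proved in its
published form, because both of its conclusions fail on graphs that
\citet{Assaad_2025} gives as examples. What is proved instead is the following.
\begin{itemize}[nosep]
\item If $X$ lies on no cycle, or if $\gamma=0$, the effect is identifiable
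under the original hypotheses, by a corrected formula
(Theorem~\ref{thm:main}).
\item In the remaining case, where $X$ has a self loop and $\gamma\ge1$, the
effect is identifiable if and only if $X$ is not an ancestor of $Y$ or is not
confounded with any ancestor of $Y$ (Theorem~\ref{thm:loop}).
\end{itemize}
The simplification comes from using the criterion only once, in the SCG, to
split the exogenous variables into two independent groups. The tools are
classical. Splitting a model along its bidirected edges is the idea behind the
c-components of \citet{Tian_2002}. Deriving the front-door formula from
independent exogenous terms follows \citet[Section~7.3]{Pearl_2009}. The
corrected formula has the conditional front-door form of \citet{Fulcher_2020}
and \citet{Xu_2024}, and the non-identifiability examples are stationary
versions of the parity models that \citet{Shpitser_2008} build on hedges. No
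result of these works is assumed in the proofs.

Section~\ref{sec:setup} fixes the setting and recalls the original statement.
Section~\ref{sec:formula} refutes its formula. Section~\ref{sec:main} gives the
short proof, Section~\ref{sec:non} settles the self-loop case and the length of
history required, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and problem setup}
\label{sec:setup}

The setting is that of \citet{Assaad_2025}. There are finitely many time series
of discrete variables, observed at times $t_0,\dots,t_{\max}$.

\begin{definition}[Model and full-time graph]
A discrete-time dynamic structural causal model, or model for short, gives each
observed variable $V_r$ as a function of some other observed variables, its
parents, and of a family $\mathbb{L}^{v_r}$ of exogenous variables. Its
full-time acyclic directed mixed graph (FT-ADMG) has one micro vertex per
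observed variable, an arrow into $V_r$ from each of its parents, no directed
cycle, and bidirected edges that represent latent confounding.
\end{definition}

\begin{assumption}
\label{ass:time}
The parents of $V_r$ have times in $[r-\gm,r]$, and the function defining $V_r$
is the same for all $r$.
\end{assumption}

\begin{assumption}
\label{ass:indep}
If no bidirected edge joins two disjoint sets of micro vertices, then the
exogenous variables of one set are independent of those of the other.
\end{assumption}

Assumption~\ref{ass:indep} spells out the usual meaning of bidirected edges.
It holds when the FT-ADMG is the latent projection of a causal DAG, as it is in
\citet{Assaad_2025}.

\begin{definition}[Summary causal graph]
The SCG $\Gs$ of a model has one macro vertex per time series. It contains
$V\to V'$ (respectively $V\leftrightarrow V'$) when the FT-ADMG contains
$V_r\to V'_{r'}$ (respectively $V_r\leftrightarrow V'_{r'}$) for some $r,r'$.
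The case $V=V'$ is allowed.
\end{definition}

\paragraph{SCG notions}
$\Par$, $\Anc$ and $\Desc$ denote parents, ancestors and descendants in $\Gs$.
Every vertex is its own ancestor and descendant. A path consists of distinct
vertices, with one edge chosen between consecutive ones, so it never uses a
loop. A directed path follows arrows forwards, whether or not the reverse
arrows are also present. A back-door path from $V$ is a path with an arrowhead
at its first vertex $V$. A collider is an inner vertex at which both edges of
the path have an arrowhead. The self loop $V\to V$ counts as a cycle.

\citet{Assaad_2025} lets a path be blocked only at a ``strict'' collider or at
a ``strict'' non-collider in the conditioning set, and calls it activated
otherwise. A strict collider is in particular a collider. The identifiability
proofs below use only the following consequence:
\begin{equation}
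\text{a path with no collider and no vertex in the conditioning set is
activated.}
\tag{$*$}\label{eq:star}
\end{equation}

\paragraph{Total effects}
Fix distinct series $X$ and $Y$ and a lag $0\le\gamma\le\gm$, and write
$s=t-\gamma\ge t_0$. For a set $\mathbb{K}$ of macro vertices, or a single one,
let
\[
\mathbb{K}_{[a,b]}=\{K_r \mid K\in\mathbb{K},\ \max(a,t_0)\le r\le b\}.
\]
The intervention $do(x_s)$ replaces the equation of $X_s$ by the constant
$x_s$. The total effect $\Pr(y_t\mid do(x_s))$ is \emph{identifiable} in $\Gs$
if it is the same in any two models that have SCG $\Gs$ and the same positive
observational distribution.

\begin{definition}[SCG-front-door criterion; \citealp{Assaad_2025},
Definition~7]
\label{def:fd}
A set $\sW$ of macro vertices other than $X$ and $Y$ satisfies the criterion
relative to $(X_s,Y_t)$ when:
\begin{enumerate}[nosep]
\item every directed path from $X$ to $Y$ meets $\sW$;
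\item no back-door path from $X$ to a vertex of $\sW$ is activated given the
empty set;
\item $X$ blocks every back-door path from a vertex of $\sW$ to $Y$;
\item at least one of the following is true:
\begin{enumerate}[nosep]
\item $X$ lies on no directed cycle;
\item the only directed cycle through $X$ is $X\to X$, and no bidirected edge
joins $X$ to a vertex of $\Anc(X)$;
\item $\gamma=0$.
\end{enumerate}
\end{enumerate}
\end{definition}

The original Condition~1 speaks of activated directed paths, which by
\eqref{eq:star} are all directed paths. The statement under study is the
following.

\begin{claim}[\citealp{Assaad_2025}, Theorem~1]
\label{claim}
If $\sW$ satisfies Definition~\ref{def:fd} and the distribution is positive,
then $\Pr(y_t\mid do(x_s))$ is identifiable and equals
\begin{equation}
\label{eq:old}
\sum_{\vf}\Big(\sum_{\vb^x}\Pr(\vf\mid x_s,\vb^x)\Pr(\vb^x)\Big)
\Big(\sum_{\vb^f,\,x'_s}\Pr(y_t\mid \vf,\vb^f,x'_s)\Pr(\vb^f,x'_s)\Big).
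\end{equation}
Here $\sF=\sW_{[s,t]}$,
\[
\sB^f=\Big(\big(\Anc(\sW)\setminus\Desc(\sW)\big)_{[s-\gm,t]}\cup
\big(\Anc(\sW)\cap\Desc(\sW)\big)_{[s-\gm,s-1]}\Big)\setminus\{X_s\},
\]
and $\sB^x$ is a further set of micro vertices with times in $[s-\gm,t]$, whose
exact form will not matter.
\end{claim}

\begin{problem}
Decide for which SCGs satisfying Definition~\ref{def:fd} the total effect is
identifiable, and derive a do-free formula for them without analysing
back-door paths in the FT-ADMG.
\end{problem}

\begin{figure}[t]
\centering
\newcommand{\base}[1]{%
\node[draw,circle,fill=red!35] (X) at (0,0) {$X$};
\node[draw,circle,fill=green!30] (W) at (1.5,0) {$W$};
\node[draw,circle,fill=blue!25] (Y) at (3,0) {$Y$};
\draw[->] (X)--(W);
\draw[->] (W)--(Y);
\draw[<->,dashed] (X) to[out=70,in=110] (Y);
\draw[->] (Y) to[out=10,in=55,looseness=5] (Y);
\draw[<->,dashed] (Y) to[out=-65,in=-115,looseness=6] (Y);
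\node at (1.5,-1.3) {#1};}
\begin{tikzpicture}[>=latex]
\base{(a)}
\draw[->] (W) to[out=65,in=115,looseness=4] (W);
\draw[<->,dashed] (X) to[out=-65,in=-115,looseness=6] (X);
\end{tikzpicture}\hfill
\begin{tikzpicture}[>=latex]
\base{(b)}
\draw[->] (W) to[out=65,in=115,looseness=4] (W);
\draw[->] (X) to[out=170,in=125,looseness=5] (X);
\end{tikzpicture}\hfill
\begin{tikzpicture}[>=latex]
\base{(c)}
\draw[<->,dashed] (W) to[out=-65,in=-115,looseness=6] (W);
\end{tikzpicture}
\caption{Three SCGs in which $\{W\}$ satisfies Definition~\ref{def:fd} for
every $\gamma$. The only back-door paths to check are
$X\leftrightarrow Y\leftarrow W$, blocked at the collider $Y$, and
$W\leftarrow X\leftrightarrow Y$, blocked by $X$. Condition~4(a) holds in (a)
and (c), and Condition~4(b) holds in (b). Graphs (a) and (b) are SCG~1 and
SCG~2 of \citet[Figure~1]{Assaad_2025}.}
\label{fig}
\end{figure}

\section{Unsuitability of the original do-free formula}
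\label{sec:formula}

This section shows that Formula~\eqref{eq:old} has to be replaced.

All examples in the paper follow the same conventions. Variables are bits or
vectors of bits, added modulo~$2$. Exogenous bits are mutually independent. A
\emph{fair} bit equals $1$ with probability $1/2$, and a \emph{noise} bit
equals $1$ with probability $1/4$, so a sum of $n$ noise bits vanishes with
probability $(1+2^{-n})/2$. A term with a time index before $t_0$ is read
as~$0$.

An example may use only some edges of its FT-ADMG. To make every edge
effective, append to each variable one more coordinate: the sum of the appended
coordinates of its parents, a new private noise bit, and a new shared noise bit
for each incident bidirected edge. These coordinates form a positive stationary
model independent of the original one. All distributions then factorize, so
none of the comparisons below is affected.

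\begin{proposition}
\label{prop:formula}
For the SCG in Figure~\ref{fig}(a), with $\gamma=0$, $\gm=1$ and $t>t_0$, there
is a positive model in which $\Pr(Y_t=0\mid do(X_t=0))=5/8$ while
Formula~\eqref{eq:old} gives $1/2$.
\end{proposition}

\begin{proof}
With fair bits $U_r$ and noise bits $N_r,N'_r$, let
\[
X_r=U_r,\qquad W_r=W_{r-1}+X_r+N_r,\qquad Y_r=W_{r-1}+W_r+N'_r .
\]
Each variable has its own exogenous bit, so the distribution is positive. Under
$do(X_t=0)$ we have $Y_t=N_t+N'_t$, which vanishes with probability $5/8$.

In \eqref{eq:old}, $\sF=\{W_t\}$ and $\sB^f=\{X_{t-1},W_{t-1}\}$. Since
$W_{t-1}$ is fair, the second bracket equals
\[
\sum_{w_{t-1}}\tfrac12\Pr(N'_t=y_t+w_{t-1}+w_t)=\tfrac12
\]
for every $w_t$. The first bracket sums to $1$ over $w_t$, whatever $\sB^x$ is.
\end{proof}

The step that fails in the original argument is the decomposition
\[
\Pr(y_t\mid do(x_s))=\sum_{\vf}\Pr(\vf\mid do(x_s))\Pr(y_t\mid do(\vf)),
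\]
which does not follow from $\sF$ intercepting the directed paths. In the
example, $W_{t-1}$ acts on both $W_t$ and $Y_t$. Averaging over it separately
in the two factors destroys this link, so it must be averaged once, outside the
product.

\section{The identifiability of total effects under the SCG-front-door
criterion}
\label{sec:main}

This section proves the main result from a single lemma, whose short proof is
in the appendix. Consider three sets of macro vertices, where paths of length
zero are allowed:
\begin{align*}
\sA^x&=\Anc(X),\\
\sA^w&=\{V\mid \text{some directed path from $V$ to $\sW$ does not contain
$X$}\},\\
\sA^y&=\{V\mid \text{some directed path from $V$ to $Y$ does not meet
$\sW$}\}.
\end{align*}
By construction, $\sW\subseteq\sA^w$, $X\notin\sA^w$, $Y\in\sA^y$, and
\begin{equation}
\label{eq:parents}
\Par(\sA^x)\subseteq\sA^x,\qquad
\Par(\sA^w)\subseteq\sA^w\cup\{X\},\qquad
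\Par(\sA^y)\subseteq\sA^y\cup\sW .
\end{equation}
Condition~1 says exactly that $X\notin\sA^y$.

\begin{lemma}
\label{lem:split}
Under Conditions~1--3 of Definition~\ref{def:fd}, the sets $\sA^w$ and
$\sA^x\cup\sA^y$ are disjoint, and no bidirected edge joins them.
\end{lemma}

Intuitively, $\sA^w$ is the mechanism that turns $X$ into $\sW$, and the lemma
says that this mechanism runs on its own randomness. Cycles inside the three
sets play no role.

Let $\tau=s$ if no bidirected edge, loops included, has both ends in $\sA^w$,
and let $\tau=t_0$ otherwise. From now on, put
\[
\sF=\sW_{[\tau,t]},\qquad
\sB=\sA^w_{[\tau-\gm,\,\tau-1]}\cup
\big(X_{[\tau-\gm,\,t]}\setminus\{X_s\}\big).
\]

\begin{theorem}
\label{thm:main}
Suppose that $\sW$ satisfies Conditions~1--3 of Definition~\ref{def:fd}, that
Condition~4(a) or 4(c) holds, and that the distribution is positive. Then the
total effect is identifiable in $\Gs$, and
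\begin{equation}
\label{eq:new}
\Pr(y_t\mid do(x_s))=\sum_{\vf,\,\vb}\Pr(\vf\mid x_s,\vb)
\sum_{x'_s}\Pr(y_t\mid\vf,x'_s,\vb)\Pr(x'_s,\vb).
\end{equation}
\end{theorem}

\begin{proof}
Take any model with SCG $\Gs$. Let $L_1$ collect the exogenous variables of
$\sA^w_{[\tau,t]}$, and let $L_0$ collect those of
$\sA^w_{[t_0,\tau-1]}\cup(\sA^x\cup\sA^y)_{[t_0,t]}$. By
Lemma~\ref{lem:split} and the choice of $\tau$, these two sets of micro
vertices are disjoint and no bidirected edge joins them. Hence $L_0$ and $L_1$
are independent.

The FT-ADMG is acyclic, so its equations can be solved by successive
substitution. By \eqref{eq:parents} and Assumption~\ref{ass:time}:
\begin{enumerate}[label=(\roman*),nosep]
\item The set $\sA^x_{[t_0,t]}\cup\sA^w_{[t_0,\tau-1]}$ contains all its
parents. So $X_s$, $\sB$ and $\sW_{[t_0,\tau-1]}$ are functions of $L_0$.
\item The parents of $\sA^w_{[\tau,t]}$ outside that set lie in
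$\{X_s\}\cup\sB$. So $\sF=g(X_s,\sB,L_1)$ for some function $g$.
\item The parents of $\sA^y_{[t_0,t]}$ outside that set lie in
$\sF\cup\sW_{[t_0,\tau-1]}$. So, by (i), $Y_t=h(\sF,L_0)$ for some function
$h$.
\end{enumerate}

The intervention changes no equation of a series in $\sA^w\cup\sA^y$, since $X$
is not in this set. It also leaves the values of $\sB$ and
$\sW_{[t_0,\tau-1]}$ unchanged, because none of these variables is a descendant
of $X_s$. Indeed, all of them precede time $s$, except $X_{s+1},\dots,X_t$.
Under 4(c) this list is empty. Under 4(a), a directed path from $X_s$ to one of
its members would give a cycle through $X$ in $\Gs$. Therefore, under
$do(x_s)$,
\begin{equation}
\label{eq:do}
Y_t=h\big(g(x_s,\sB,L_1),L_0\big).
\end{equation}

In the model without intervention, the event $\{X_s=x'_s,\ \sB=\vb\}$ depends
only on $L_0$, and on this event $\sF=g(x'_s,\vb,L_1)$ depends only on $L_1$.
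By independence, for all values,
\begin{equation}
\label{eq:obs}
\begin{aligned}
\Pr(\vf\mid x'_s,\vb)&=\Pr\big(g(x'_s,\vb,L_1)=\vf\big),\\
\Pr(y_t\mid\vf,x'_s,\vb)&=\Pr\big(h(\vf,L_0)=y_t\mid x'_s,\vb\big).
\end{aligned}
\end{equation}
Now compute the law of \eqref{eq:do} by summing over the value of $g$ and over
the values that $\sB$ and $X_s$ take without intervention:
\begin{align*}
\Pr(y_t\mid do(x_s))
&=\sum_{\vf,\vb,x'_s}\Pr\big(g(x_s,\vb,L_1)=\vf,\ h(\vf,L_0)=y_t,\
X_s=x'_s,\ \sB=\vb\big)\\
&=\sum_{\vf,\vb,x'_s}\Pr\big(g(x_s,\vb,L_1)=\vf\big)\,
\Pr\big(h(\vf,L_0)=y_t\mid x'_s,\vb\big)\Pr(x'_s,\vb).
\end{align*}
By \eqref{eq:obs}, this is \eqref{eq:new}. The sets $\sF$ and $\sB$ are the
same for all models with SCG $\Gs$, so the effect is identifiable.
\end{proof}

The proof uses neither stationarity nor the bound $\gamma\le\gm$. When
$\tau=s$, Formula~\eqref{eq:new} has the same mediators as \eqref{eq:old} and
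stays in the same time window $[s-\gm,t]$. This is so for all the SCGs in
Figures~2 and~3 of \citet{Assaad_2025}, whose bidirected edges touch only $X$
and $Y$.

For an illustration, take Figure~\ref{fig}(a) with $\gamma=\gm=1$, which
\citet{Assaad_2025} uses to model the effect of sedation on the next day's
blood pressure. Then $\sB=\{W_{t-2},X_{t-2},X_t\}$ and
\[
\Pr(y_t\mid do(x_{t-1}))=\sum_{w_{t-1},w_t,\vb}
\Pr(w_{t-1},w_t\mid x_{t-1},\vb)
\sum_{x'_{t-1}}\Pr(y_t\mid w_{t-1},w_t,x'_{t-1},\vb)\Pr(x'_{t-1},\vb).
\]

\section{Non identifiability results}
\label{sec:non}

Besides correcting the formula, Theorem~\ref{thm:main} departs from
Claim~\ref{claim} in two ways. It leaves out Condition~4(b) when $\gamma\ge1$,
and it uses the whole history when there is confounding inside $\sA^w$. This
section shows that neither departure can be avoided in general. The first
result settles the omitted case completely.

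\begin{theorem}
\label{thm:loop}
Suppose that Condition~4(b) holds and that $1\le\gamma\le\gm$. Then
$\Pr(y_t\mid do(x_s))$ fails to be identifiable in $\Gs$ if and only if
$X\in\Anc(Y)$ and $\Gs$ contains $X\leftrightarrow V$ for some $V\in\Anc(Y)$.
\end{theorem}

\begin{proof}
\emph{The identifiable cases.} If $X\notin\Anc(Y)$, the effect is $\Pr(y_t)$.
Suppose next that $X\in\Anc(Y)$ and that no such $V$ exists. Let $L$ collect
the exogenous variables of $\Anc(Y)_{[t_0,t]}\setminus\{X_s\}$. Then $L$ is
independent of $\mathbb{L}^{x_s}$, and $Y_t=h(X_s,L)$ for a function $h$ that
the intervention does not change. The set
$\mathbb{D}=\Par(X)_{[s-\gm,s]}\setminus\{X_s\}$ contains the parents of $X_s$.
It contains no descendant of $X_s$, since the only cycle through $X$ is the
self loop. Thus $\mathbb{D}$ is a function of $L$, and $X_s$ is a function of
$(\mathbb{D},\mathbb{L}^{x_s})$. Hence $X_s$ is independent of $L$ given
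$\mathbb{D}$, and
\[
\Pr(y_t\mid do(x_s))=\Pr\big(h(x_s,L)=y_t\big)
=\sum_{\mathbf{d}}\Pr(y_t\mid x_s,\mathbf{d})\Pr(\mathbf{d}).
\]

\emph{The non identifiable case.} Suppose that $X,V\in\Anc(Y)$ and
$X\leftrightarrow V$. By 4(b), $V\notin\Anc(X)$. Take a directed path from $X$
to $Y$, and follow a directed path from $V$ to $Y$ until it first meets the
former. Their union is a tree $\mathcal{T}$ directed towards $Y$, in which $X$
has no parent.

Let $U_r,H_r$ be fair bits and $N^R_r$ noise bits. For $\theta\in\{0,1\}$,
define a model in which $X_r=(X^1_r,X^2_r)$ and, for each
$R\in\mathcal{T}\setminus\{X\}$,
\[
X^1_r=U_r,\qquad X^2_r=H_r+\theta X^1_{r-\gamma},\qquad
R_r=\sum_{P\to R\text{ in }\mathcal{T}}P_r+N^R_r
+\mathbf{1}_{R=V}\,(H_r+\theta U_{r-\gamma}).
\]
In the sum, the parent $X$ contributes $X^2_r$. For $R\notin\mathcal{T}$, let
$R_r=N^R_r$. These equations use the edges of $\mathcal{T}$ at lag $0$,
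together with $X_{r-\gamma}\to X_r$ and
$X_{r-\gamma}\leftrightarrow V_r\leftrightarrow X_r$. No two timepoints of $X$
share an exogenous bit. Adding the remaining edges of $\Gs$ at lag $\gamma$
gives an FT-ADMG whose SCG is $\Gs$.

Put $\tilde H_r=H_r+\theta U_{r-\gamma}$. Since the $H_r$ are fair,
$(U,\tilde H,N)$ has the same law as $(U,H,N)$. Without intervention,
$X_r=(U_r,\tilde H_r)$, and every observed variable is a function of
$(U,\tilde H,N)$ that does not depend on $\theta$. So the two models have the
same observational distribution. It is positive, because the $X_r$ are
independent and uniform and every other variable has its own noise bit.

Under $do(X_s=(0,0))$ we have $X^2_t=H_t$, and summing along $\mathcal{T}$
gives
\[
Y_t=\theta U_s+\sum_{R\in\mathcal{T}\setminus\{X\}}N^R_t .
\]
This bit is fair for $\theta=1$ and is not fair for $\theta=0$.
\end{proof}

In Figure~\ref{fig}(b), with $\gamma=1$ and $V=Y$, the two models give $5/8$
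and $1/2$ for the probability that $Y_t=0$ under the intervention. They use
only edges of FT-ADMG~3 in \citet[Figure~1]{Assaad_2025}, so even knowing the
full-time graph would not help. Theorem~\ref{thm:loop} likewise rules out
identifiability, for $\gamma\ge1$, in all five SCGs that illustrate
Condition~4(b) in Figure~2 of that paper.

The second result, proved in the appendix, shows that confounding inside
$\sA^w$ can defeat every formula confined to a window of fixed length. The
window of Formula~\eqref{eq:old} corresponds to $m=2$.

\begin{proposition}
\label{prop:window}
Consider the SCG in Figure~\ref{fig}(c), with $\gamma=0$ and $\gm=1$. For every
$m\ge1$ and $t\ge t_0+2m$, there are two positive models that agree on the
joint law of all variables at times $t-m+1,\dots,t$ and disagree on
$\Pr(y_t\mid do(x_t))$.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

The first three conditions of the SCG-front-door criterion imply that the
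mechanism leading from the cause to the mediators has its own exogenous
variables. This fact yields the do-free formula of Theorem~\ref{thm:main}
whenever $X$ lies on no cycle or $\gamma=0$. Together with
Theorem~\ref{thm:loop}, it decides identifiability for every SCG that satisfies
the criterion. The parts of Claim~\ref{claim} that are not recovered, namely
its formula and the confounded self-loop case, are false. SCGs that violate the
criterion may still have identifiable effects, and this paper does not
characterize them.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Suppose that $A\in\sA^w$ and $C\in\sA^x\cup\sA^y$ are equal or joined by a
bidirected edge. Take a directed path $\pi$ from $A$ to some $W\in\sW$ that
avoids $X$. Take a directed path $\rho$ from $C$ that either ends at $X$, or
ends at $Y$ and avoids $\sW$. If $\pi$ and $\rho$ are disjoint, join them by
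$A\leftrightarrow C$. Otherwise, shorten both so that they start at the last
vertex of $\pi$ lying on $\rho$, and join them there. The result is a path
$\sigma$ without colliders between $W$ and the end of $\rho$. It has an
arrowhead at each endpoint that does not lie on both $\pi$ and $\rho$.

If $\rho$ ends at $X$, then $\sigma$ is a back-door path from $X$ to $W$,
because $X$ is not on $\pi$. By \eqref{eq:star}, this contradicts Condition~2.
If $\rho$ ends at $Y$, then $\sigma$ is a back-door path from $W$ to $Y$,
because $W$ is not on $\rho$. Moreover $\rho$ avoids $X$ by Condition~1, and so
does $\sigma$. By \eqref{eq:star}, this contradicts Condition~3.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
Let $W_r$ and $Y_r$ have coordinates indexed by $j=0,\dots,m$. Let $U_r$ be
fair, and let $K^j_r,H^j_r$ be fair bits for $j<m$ and noise bits for $j=m$.
Reading terms with superscript $-1$ as $0$, define for $\theta\in\{0,1\}$
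\begin{align*}
X_r&=U_r,\\
W^j_r&=K^j_r+K^{j-1}_{r-1}+\theta\,\mathbf{1}_{j=m}X_r,\\
Y^j_r&=Y^{j-1}_{r-1}+W^j_r+H^j_r+H^{j-1}_{r-1}+\theta\,\mathbf{1}_{j=m}U_r .
\end{align*}
Only edges of Figure~\ref{fig}(c) are used. For any observed values, the
equations can be solved successively for $U_r$, $K^j_r$ and $H^j_r$, so both
distributions are positive.

For an integer $a$, call \emph{diagonal} $a$ the family consisting of $X_{a+m}$
and of $W^j_{a+j},Y^j_{a+j}$ for $0\le j\le m$, continuing the equations past
$t_{\max}$ if necessary. Distinct diagonals involve disjoint sets of exogenous
bits, so they are independent. A diagonal that meets the window $[t-m+1,t]$ has
$a\ge t_0$. Dropping the time indices along it and telescoping gives
\[
W^j=K^j+K^{j-1}+\theta\,\mathbf{1}_{j=m}X,\qquad
Y^j=K^j+H^j+\theta\,\mathbf{1}_{j=m}(X+U).
\]
Under $do(X_t=0)$, therefore, $Y^m_t=K^m_t+H^m_t+\theta U_t$. This vanishes
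with probability $5/8$ if $\theta=0$ and with probability $1/2$ if $\theta=1$.

Without intervention $X=U$, so $\theta$ appears only in $W^m$. The window has
length $m$, so it omits at least one bit $W^i$ of the diagonal. If $i=m$, the
visible part of the diagonal does not depend on $\theta$. If $i<m$, add $U$ to
$K^j$ and to $H^j$ for all $i\le j<m$. These bits are fair, so the joint law of
the exogenous bits is preserved. The substitution adds $U$ to $W^i$ and to
$W^m$ and changes no other observed bit. It therefore turns the visible part of
the diagonal for $\theta=0$ into that for $\theta=1$. Hence the two models
agree on the window.
\end{proof}

\end{document}
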